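# OPTIMAL SEARCH RATES FOR REVERSIBLE VALUE-COUPLED SWARMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Softmin swarm couples particles only through their objective values, and escapes basins where independent Langevin runs fail. We determine the best that such a coupling can do. We consider reversible, time-homogeneous swarms, with Langevin moves on a torus or Metropolis moves on any space. The objective takes values in $[0,H]$, and the interaction energy is $\Lambda$-Lipschitz in each value. Performance is the principal Dirichlet eigenvalue, the rate of reaching a target from the worst start.

On every landscape, the best $n$-particle interaction is exactly as fast as $n$ independent runs on the best transform of the objective. That transform depends on the landscape. Yet one explicit rank-based swarm, given only $H$ and $\Lambda$, matches it on every landscape and target up to a factor tending to $1+\Lambda H/2$ as $n\to\infty$. No mixing or convexity assumption is made, and the dimension does not enter. For Langevin moves this factor cannot be improved, and the ensemble size needed for a polynomial loss is $\Lambda H$ up to logarithms, if discontinuous interactions are allowed. On explicit $d$-dimensional landscapes the rank swarm takes polynomial time. With polynomially many particles, Softmin, replica exchange and every fixed portfolio of independent runs each have rate $e^{-\Omega(d/\log d)}$ on one of them.

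## 1 INTRODUCTION

Swarm methods rest on the hope that particles which communicate find a global minimum sooner than particles which do not. The Softmin method (Anonymous, 2027) tests this hope in a pure form. Its particles never see one another's positions, and the values of the others only set each particle's learning rate. It belongs to the family

$$dx_k=-\partial_k\Phi\big(f(x_1),\dots,f(x_n)\big)\,\nabla f(x_k)\,dt+\sqrt2\,dB^k_t,\qquad k=1,\dots,n. \tag{1}$$

After time is rescaled to unit noise, Softmin is $\Phi=nJ_\beta/\sigma$. Here $J_\beta=\sum_kf_ke^{-\beta f_k}/\sum_ke^{-\beta f_k}$, $f_k=f(x_k)$, and $\sigma$ is the original noise level. The authors bound the barrier along one escape path in dimension one, and observe a reliability that restarts do not reproduce. Their work raises two questions. What can an interaction achieve that restarts cannot? And which interaction should one use?

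We answer both for the family (1) and its Metropolis analogue. Let $f$ take values in $[0,H]$, bound the learning rates by $|\partial_k\Phi|\le\Lambda$, and put

$$L=\Lambda H,\qquad M=1+L/2.$$

Let $\lambda(\Phi)$ be the worst-start rate at which some particle reaches a target set. Let $\lambda_*$ be the best rate of one particle run on a transformed objective $\phi\circ f$ with $|\phi'|\le\Lambda$.

**Contributions.**

- **The exact optimum.** On every instance, $\sup_\Phi\lambda(\Phi)=n\lambda_*$ (Theorem 2.2). When the landscape is known, interaction gains nothing over restarts.
- **One swarm for all landscapes.** A rank-based interaction that depends only on $n,H,\Lambda$ has rate at least $e^{-ML/n}\,n\lambda_*/M$ on every instance (Theorem 3.1). For Langevin moves, no interaction chosen without knowing the landscape can guarantee more than $n\lambda_*/M$ (Theorem 3.3).
- **The necessary ensemble size.** With a discontinuous interaction, $O(L\log^2L)$ particles suffice to lose only a factor $O(L)$ (Theorem 3.6). For Langevin moves, any polynomial loss requires $\Omega(L/\log L)$ particles (Theorem 4.1).
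- **Reliability beyond restarts.** When the landscape is unknown, polynomially many independent Langevin particles lose a factor $e^{\Omega(L/\log L)}$ in the worst case. So do Softmin and replica exchange, however they are tuned (Theorem 4.1).

Interaction therefore serves to replace knowledge of the landscape, and $M$ is the exact price of that replacement. Proofs are in Appendix A.

### 1.1 Related work

**Interaction and restarts.** Acceleration has been proved for particular couplings, such as replica exchange (Dong & Tong, 2021), infinite swapping at low temperature (Menz et al., 2018), and repulsion under a global contraction condition (Chaudru de Raynal et al., 2021). Bao (2026) limits what interaction can gain in the short-time regime of very many searchers started at a fixed distance from the target. Kontoyiannis & Meyn (2026) analyze restarted Langevin dynamics, whose guarantees use prior bounds on barrier heights. To our knowledge, no earlier result identifies the best value coupling or competes with it on every landscape. In form, our results resemble the known-instance and universal restart strategies of Luby et al. (1993).

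**Transformed objectives.** Multicanonical weights (Berg & Neuhaus, 1992; Wang & Landau, 2001), the $1/k$ ensemble (Hesselbo & Stinchcombe, 1995), optimized ensembles (Trebst et al., 2004) and landscape modification (Choi & Wang, 2023) are choices of $\phi$. Lelièvre et al. (2025) prove convergence of mean-field dynamics that flatten a histogram by repulsion, an idea our swarm shares. Our benchmark is the best of all admissible transforms, which can be exponentially faster than the ideal flat histogram (Proposition 4.2).

**Techniques.** Convex duality for optimal rates appears in Boyd et al. (2004) and Lelièvre et al. (2024). Our comparison of weights is in the style of Holley & Stroock (1987). It is applied one particle at a time, as Hermon & Salez (2019) do for zero-range processes. Rank-dependent drifts are familiar from Atlas models (Banner et al., 2005). The constant $M$ is the magnitude of an interval of length $L$ (Leinster & Willerton, 2013), and our proof of its optimality follows the normalization argument of Shtarkov (1987). That first-order transitions defeat tempering was shown by Bhatnagar & Randall (2004).

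## 2 SEARCH RATES OF VALUE-COUPLED SWARMS

An *instance* consists of a probability space $(X,m)$, an objective $f:X\to[0,H]$, and a target $S\subset X$ with $m(S)<1$. The target may be a sublevel set, or the complement of a basin. An *interaction* is a bounded Borel function $\Phi$ on $[0,H]^n$. It defines the law $\pi_\Phi\propto e^{-\Phi(f_1,\dots,f_n)}m^{\otimes n}$. For a positive weight $w$ on $[0,H]$, put $N_w(g)=\int g^2w(f)\,dm$. We treat two models together.

**Langevin model.** Here $X=\mathbb T^d=(\mathbb R/\mathbb Z)^d$, $m$ is Lebesgue measure, $f$ is Lipschitz and $S$ is closed. Test functions are Lipschitz, and
$$\mathcal E_w(g)=\int|\nabla g|^2w(f)\,dm.$$

**Metropolis model.** Here $f$ and $S$ are measurable, and $Q$ is any proposal kernel reversible for $m$. Each particle proposes at rate one, and accepts with probability $\min\{1,e^{-\Delta\Phi}\}$, where $\Delta\Phi$ is the change in $\Phi$. Test functions are bounded and measurable, and
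$$\mathcal E_w(g)=\tfrac12\iint(g(x)-g(y))^2\min\{w(f(x)),w(f(y))\}\,m(dx)Q(x,dy).$$

Freeze all particles except the $k$-th. Write $\Phi_k(t)$ for $\Phi$ as a function of the $k$-th value, and $F_k$ for the corresponding section of a function $F$ on $X^n$. The swarm is the reversible process with Dirichlet form and squared norm

$$\mathcal E_\Phi(F)=\sum_k\int\mathcal E_{e^{-\Phi_k}}(F_k)\,dm^{\otimes(n-1)},\qquad N_\Phi(F)=\int N_{e^{-\Phi_k}}(F_k)\,dm^{\otimes(n-1)}. \tag{2}$$

The second expression does not depend on $k$. In the Langevin model with Lipschitz $\Phi$, this process is (1). For discontinuous $\Phi$ it is the diffusion defined by (2).

Let $\tau$ be the first time some particle is in $S$. The *search rate* is
$$\lambda(\Phi)=\inf_F\ \mathcal E_\Phi(F)/N_\Phi(F),$$
over nonzero test functions that vanish whenever some particle is in $S$. It controls $\tau$ from both sides.

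**Lemma 2.1 (Rates and times).** *We have $\operatorname{ess\,sup}_{\mathbf x}\mathbb E_{\mathbf x}\tau\ge1/\lambda(\Phi)$. If the initial law has density at most $\kappa^n$ with respect to $m^{\otimes n}$, then*
$$\mathbb E\tau\le\frac{1+\frac12(n\log\kappa+\sup\Phi-\inf\Phi)}{\lambda(\Phi)}.$$

### 2.1 Interaction versus restarts

Let $\mathcal I_n$ be the set of interactions that are $\Lambda$-Lipschitz in each coordinate, and let $\lambda_*=\sup_{\phi\in\mathcal I_1}\lambda(\phi)$. The class $\mathcal I_1$ contains every inverse temperature in $[0,\Lambda]$, along with value-dependent and negative ones. Softmin lies in $\mathcal I_n$ once $\Lambda\ge n(1+\log n)/\sigma$.

**Theorem 2.2 (Exact optimum).** *In either model, for every instance and every $n$,*
$$\sup_{\Phi\in\mathcal I_n}\lambda(\Phi)=n\lambda_*,\qquad \lambda_*=\inf_g\ \sup_{\phi\in\mathcal I_1}\frac{\mathcal E_{e^{-\phi}}(g)}{N_{e^{-\phi}}(g)}. \tag{3}$$
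*The infimum is over nonzero test functions vanishing on $S$. Independent runs, $\Phi=\sum_k\phi(f_k)$, suffice to approach the first supremum.*

The second identity explains the first. If each transform has some trap, then a single function $g$ is a trap for all of them. The product $\prod_kg(x_k)$ then traps every swarm.

**Remark 2.3 (Swaps and auxiliary variables).** That product is symmetric and depends only on positions. Hence $\lambda\le n\lambda_*$ persists if we add reversible moves that permute the particles, as in replica exchange. It also persists for reversible updates of an auxiliary variable $\zeta$ with $\Phi(\cdot,\zeta)\in\mathcal I_n$, as in simulated tempering with fixed weights.

## 3 A SWARM THAT COMPETES ON EVERY LANDSCAPE

Let $f_{(1)}\le\dots\le f_{(n)}$ be the sorted values. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and $h(t)=\int_0^t\operatorname{clip}(s)\,ds$. Define the *rank energy*

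$$R_n=\sum_{j=1}^nh\big(\Lambda f_{(j)}-q_j\big),\qquad q_j=-1+\frac{2M}{n}\Big(j-\frac12\Big). \tag{4}$$

Then $R_n\in\mathcal I_n$. In (1), the particle of rank $j$ has learning rate $\Lambda\operatorname{clip}(\Lambda f_{(j)}-q_j)$. It descends if its value is high for its rank, and ascends if its value is low for its rank.

**Theorem 3.1 (Uniform competitiveness).** *In either model, for every instance and every $n$,*
$$\lambda(R_n)\ \ge\ \frac{e^{-ML/n}}{M}\,n\lambda_*\ =\ \frac{e^{-ML/n}}{M}\,\sup_{\Phi\in\mathcal I_n}\lambda(\Phi).$$

The competitor may be designed for $f$ and $S$. The rank swarm uses neither, so one run competes on all targets at once.

**Corollary 3.2 (Hitting times).** *Let $n\ge ML$, and let the initial law have density at most $\kappa^n$. Let $T'$ be the worst-start mean hitting time of any swarm in $\mathcal I_{n'}$, for any $n'$. Then the rank swarm satisfies*
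$$\mathbb E\tau\le\frac{eM(M+\frac12\log\kappa)}{\lambda_*}\le eM\big(M+\tfrac12\log\kappa\big)\,n'T'.$$

*Proof.* Apply Lemma 2.1 and Theorem 3.1, using $\sup R_n-\inf R_n\le nL$. Lemma 2.1 and Theorem 2.2 also give $T'\ge1/(n'\lambda_*)$. □

In the Metropolis model the mean number of proposals is $n\,\mathbb E\tau$, so this bounds the number of objective evaluations. If $X$ is finite and $m$ is uniform, $\kappa=|X|$ covers every start.

**Theorem 3.3 (The factor $M$ is optimal).** *Consider the Langevin model on $\mathbb T^3$. For every $n$, every interaction $\Phi$ and every $\alpha>0$, there is a Lipschitz $f:\mathbb T^3\to[0,H]$ such that, with $S=\arg\min f$,*
$$0<\lambda(\Phi)\le(1+\alpha)\,n\lambda_*/M.$$

With Theorem 3.1 this gives the exact minimax value over Langevin instances with $\lambda_*>0$:

$$\lim_{n\to\infty}\ \sup_{\Phi}\ \inf_{d,f,S}\ \frac{\lambda(\Phi)}{\sup_{\Psi\in\mathcal I_n}\lambda(\Psi)}=\frac1{1+\Lambda H/2}. \tag{5}$$

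Theorem 3.1 rests on two lemmas. The first says that a particle is useful when it sits near the level where its own potential most exceeds the competitor's.

**Lemma 3.4 (Comparison).** *For an interaction $\Phi$ and $\phi\in\mathcal I_1$, let $\Delta_k=\sup_t(\Phi_k-\phi)(t)-(\Phi_k-\phi)(f_k)$. Then*
$$\lambda(\Phi)\ge\lambda(\phi)\ \inf_{[0,H]^n}\ \sum_ke^{-\Delta_k}.$$

The second says that the rank energy keeps enough particles there, in every configuration and against every competitor. We state it in units where $\Lambda=1$ and $H=L$.

**Lemma 3.5 (Crowding inequality).** *Let $f_1,\dots,f_n\in[0,L]$, and set*
$$z(t)=t+1-\frac{2M}{n}\#\{j:f_j<t\},\qquad W(t)=\int_0^t\operatorname{clip}(z(s))\,ds.$$
*For every $1$-Lipschitz $\phi$, the function $u=W-\phi$ satisfies*
$$\frac1n\sum_ke^{u(f_k)}\ge\frac1M\max_{[0,L]}e^u.$$

This inequality is deterministic. No mean-field limit or equilibration of the swarm is needed.

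### 3.1 Ensemble size

Corollary 3.2 uses about $L^2/2$ particles. A multiscale interaction needs nearly linearly many. Let $L\ge2$ and $K=\lceil\log_2L\rceil$. Let $\mathcal D$ consist of the dyadic subintervals of $[0,H]$ of generations $1,\dots,K$, with endpoints assigned so that they form nested partitions. Define
$$T_n=\frac1K\sum_{i<j}\#\{I\in\mathcal D:\ f_i,f_j\in I\}.$$
This interaction is discontinuous, so it lies outside $\mathcal I_n$.

**Theorem 3.6.** *In either model, if $L\ge2$ and $n\ge2LK^2$, then $\lambda(T_n)\ge n\lambda_*/(30L)$ on every instance.*

## 4 SEPARATIONS IN HIGH DIMENSION

We work in the Langevin model with $d\ge4$, $H=2$ and $\Lambda=3d$, so $L=6d$. The letter $C$ denotes absolute constants.

Split $\mathbb T^d$ into two boxes $X_i=c_i+[-\frac14,\frac14]\times[-\frac12,\frac12]^{d-1}$, where $c_1=0$ and $c_2=(\frac12,0,\dots,0)$. On $X_i$ write $x=c_i+r\theta$, with $r\in[0,1]$ and $\theta$ on the boundary of the centered box.

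A *profile* is a function $V$ on $[0,2]$ with $V(2)=1$ and $\log V$ Lipschitz, such that $d\le(\log V)'\le3d$ almost everywhere. Put $r_0=V(0)^{1/d}\in[e^{-6},e^{-2}]$, and define

$$f=V^{-1}\big(\max\{r,r_0\}^d\big),\qquad S=\{x\in X_1:r\le r_0\}. \tag{6}$$

Then $f$ is $4e^6$-Lipschitz, and $V$ is its distribution function. The landscape has two funnels, one leading to the target and one to a decoy. No rate depends on the values of $f$ inside $S$, so lowering $f$ there would make the decoy strictly suboptimal.

**Theorem 4.1.** *Every instance (6) has $\lambda_*\ge1/(Cd^2)$. Hence the rank swarm with $\lceil ML\rceil=O(d^2)$ particles has rate at least $1/(Cd)$, and $\mathbb E\tau\le Cd^3(d+\log\kappa)$ from any initial density at most $\kappa^n$. In contrast:*

1. ***(Softmin and tempering.)*** *There is one instance (6) on which*
$$\lambda(\Phi)\le Cnd^2\exp\Big(-\frac{d}{56(2+\log n)}\Big)$$
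*for Softmin with any $n,\beta,\sigma$, and for every $\Phi$ concave in each coordinate. The latter covers Langevin dynamics at any temperature, and replica exchange with any ladder and swap rates.*

2. ***(Independent particles.)*** *For any bounded Borel $\phi_1,\dots,\phi_n$, there is an instance (6) on which*
$$\lambda\Big(\sum_k\phi_k(f_k)\Big)\le Cnd^2\exp\Big(-\frac{d}{2(2+\log_2n)}\Big).$$

3. ***(Small ensembles.)*** *For any interaction $\Phi$ on $n$ particles, there is an instance (6) on which $\lambda(\Phi)\le Cnd^2e^{-d/(2n)}$.*

By Part 3, a loss polynomial in $L$ requires $n=\Omega(L/\log L)$. So Theorem 3.6 uses the right number of particles up to logarithms.

The rank swarm also does more than flatten a histogram. The *multicanonical weight* is the reciprocal of the density of $f$ under $m$.

**Proposition 4.2.** *There is a $4e^6$-Lipschitz $f:\mathbb T^d\to[0,2]$, with $S=\arg\min f$, on which $\lambda_*\ge4/d$ but the exact multicanonical weight has rate at most $Cd^2e^{-d/2}$.*

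## 5 CONCLUSION

For reversible swarms coupled through objective values, the best worst-start rate is that of restarts on the best transformed objective. A rank-based swarm reaches this rate without tuning, up to a factor tending to $1+\Lambda H/2$, and for Langevin moves this factor is optimal. Polynomially many independent particles cannot come within any polynomial factor on all landscapes. This is a precise sense in which interaction gives reliability beyond restarts.

### 5.1 Limitations and future work

The comparison class excludes time-dependent schedules such as simulated annealing, non-reversible dynamics, resampling, and interactions through positions. The rate concerns the worst start, and a competitor may be faster from a favorable one. The guarantee is relative, since $\lambda_*$ can itself be exponentially small. The Langevin results are in continuous time, and we have not analyzed their Euler discretization or run experiments. Natural next steps are an analogue of (5) for non-reversible swarms, and the exact logarithmic order of the ensemble threshold.

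## A TECHNICAL PROOFS

In Sections A.1 and A.2 we replace $f$ by $\Lambda f$, so that $\Lambda=1$ and $H=L$. In both models, $\mathcal E_w(g)$ is nondecreasing, positively homogeneous and concave in $w$, and continuous under uniform convergence of $w$. Moreover, for $p_j\ge0$,

$$\mathcal E_w\Big(\big(\textstyle\sum_jp_jg_j^2\big)^{1/2}\Big)\le\sum_jp_j\,\mathcal E_w(g_j), \tag{7}$$

because the Euclidean norm is $1$-Lipschitz.

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** Write $\lambda=\lambda(\Phi)$. The swarm killed at $\tau$ has a symmetric, positivity-preserving semigroup $P_t$ on $L^2(\pi_\Phi)$. Its form is (2) with the Dirichlet condition (Fukushima et al., 2011, Section 4.4), so $\|P_t\|=e^{-\lambda t}$.

The operator $G=\int_0^\infty P_t\,dt$ has norm $1/\lambda$, and $G1(\mathbf x)=\mathbb E_{\mathbf x}\tau$. Schur's test gives $\|G\|\le\|G1\|_\infty$, which is the first claim.

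The density $\psi$ of the initial law with respect to $\pi_\Phi$ is at most $B=\kappa^ne^{\sup\Phi-\inf\Phi}$. Hence
$$\mathbb P(\tau>t)=\langle\psi,P_t1\rangle\le\min\{1,\sqrt B\,e^{-\lambda t}\}.$$
Integrating in $t$ gives the second claim. □

**Proof of Theorem 2.2.** Let $\Phi=\sum_k\phi(f_k)$. Each section of an admissible $F$ vanishes on $S$, so each term of (2) is at least $\lambda(\phi)N_\Phi(F)$. Hence $\sup_\Phi\lambda(\Phi)\ge n\lambda_*$.

For the converse, let $\mathcal W=\{e^{-\phi}:\phi\in\mathcal I_1,\ \phi(0)=0\}$. This set is compact in $C[0,L]$. It is convex, because it is the set of positive Lipschitz $w$ with $w(0)=1$ and $|w'|\le w$.

Fix $\ell>\lambda_*$, and put $D(w,g)=\mathcal E_w(g)-\ell N_w(g)$. Each $w\in\mathcal W$ has a test function $g$, vanishing on $S$, with $D(w,g)<0$. By continuity and compactness, finitely many such functions $g_j$ satisfy
$$\max_{w\in\mathcal W}\ \min_j\ D(w,g_j)<0.$$

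For $p$ in the probability simplex, $\sum_jp_jD(w,g_j)$ is continuous, concave in $w$, and linear in $p$. For such a function on a product of compact convex sets, maximum and minimum can be exchanged (Sion, 1958). So one $p$ makes this sum negative for all $w\in\mathcal W$.

Set $g=(\sum_jp_jg_j^2)^{1/2}$, a test function vanishing on $S$. By (7),

$$\mathcal E_w(g)<\ell N_w(g)\qquad\text{for all }w\in\mathcal W. \tag{8}$$

Letting $\ell\downarrow\lambda_*$ shows that the infimum in (3) is at most $\lambda_*$. The reverse inequality is immediate.

Now let $\Phi\in\mathcal I_n$ and $F=\prod_kg(x_k)$. Each $F_k$ is a multiple of $g$, and each $e^{-\Phi_k}$ is a positive multiple of an element of $\mathcal W$. Then (2) and (8) give $\mathcal E_\Phi(F)\le n\ell N_\Phi(F)$. Hence $\lambda(\Phi)\le n\lambda_*$. □

### A.2 Proofs of Section 3

**Proof of Lemma 3.4.** Freeze all particles but the $k$-th, and put $b=\sup_t(\Phi_k-\phi)(t)$. Then $e^{-\Phi_k}\ge e^{-b}e^{-\phi}$. Since $F_k$ vanishes on $S$,
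$$\mathcal E_{e^{-\Phi_k}}(F_k)\ge e^{-b}\lambda(\phi)\int F_k^2e^{-\phi(f)}dm=\lambda(\phi)\int F_k^2\,e^{-\Delta_k}e^{-\Phi_k(f)}dm.$$
Integrate over the frozen particles and sum over $k$. □

**Proof of Lemma 3.5.** We have
$$\int_0^L(e^u)'\,\#\{j:f_j<t\}\,dt=\sum_j\big(e^{u(L)}-e^{u(f_j)}\big),$$
$$\int_0^L(t+1)(e^u)'\,dt=(L+1)e^{u(L)}-e^{u(0)}-\int_0^Le^u\,dt.$$
Since $2M=L+2$, these combine to give

$$\frac{2M}{n}\sum_je^{u(f_j)}=e^{u(0)}+e^{u(L)}+\int_0^L(1+zu')\,e^u\,dt. \tag{9}$$

Almost everywhere $|u'-\operatorname{clip}(z)|\le1$. We claim that this implies $1+zu'\ge|u'|$. The case $u'=0$ is trivial. By the symmetry $(z,u')\mapsto(-z,-u')$ we may assume $u'>0$, which forces $z>-1$.

- If $z\ge1$, then $zu'\ge u'$.
- If $|z|<1$, then $u'(1-z)\le(1+z)(1-z)\le1$.

This proves the claim. The right side of (9) is therefore at least
$$e^{u(0)}+e^{u(L)}+\int_0^L|(e^u)'|\,dt\ \ge\ 2\max e^u.\qquad\square$$

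**Proof of Theorem 3.1.** Fix a configuration and $\phi\in\mathcal I_1$, and let $\Phi=R_n$. The section $\Phi_k$ is continuous. Except at finitely many points,
$$\Phi_k'(t)=\operatorname{clip}\Big(t+1-\frac{2M}{n}\big(\#\{j\ne k:f_j<t\}+\tfrac12\big)\Big).$$
The argument of $\operatorname{clip}$ differs from $z(t)$ by $M/n$. So $|\Phi_k'-W'|\le M/n$, and
$$\Delta_k\le\max u-u(f_k)+ML/n.$$
Lemma 3.5 gives $\sum_ke^{-\Delta_k}\ge e^{-ML/n}n/M$. Apply Lemma 3.4 and take the supremum over $\phi$. □

**Proof of Theorem 3.3.** Fix a small $\eta>0$ and put $M'=1+(L-\eta)/2$. Let $y\in[-\frac12,\frac12]$ be the first coordinate on $\mathbb T^3$. Let $f_0$ be the projection of $\eta-1+4M'|y|$ onto $[\eta,L]$. The law of $f_0$ is $(\delta_\eta+\delta_L+dt)/(2M')$ on $[\eta,L]$, so

$$\int e^{-|f_0-t|}\,dm=1/M'\qquad\text{for every }t\in[\eta,L]. \tag{10}$$

Let $p$ be the sum of the $n$ marginal densities of $\pi_\Phi$ for the objective $f_0$. It is bounded and integrates to $n$. So it has a Lebesgue point $x_0$ with $p(x_0)\le n$. Write $r=|x-x_0|$ and $\varepsilon'=\varepsilon+\varepsilon^2$, and define
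$$f=f_0\cdot\min\{1,(r-\varepsilon)_+/\varepsilon^2\}.$$
Then $S=\{r\le\varepsilon\}$, and $f=f_0$ for $r\ge\varepsilon'$. Also $\lambda(\Phi)>0$, since $\Phi$ is bounded and $S$ has interior. We let $\varepsilon\to0$.

*Upper bound on $\lambda(\Phi)$.* Take $g=\min\{1,(1-\varepsilon'/r)_+/(1-4\varepsilon')\}$ and $F=\prod_kg(x_k)$. The Rayleigh quotient of $F$ is the same for $f$ and $f_0$, and $\pi_\Phi(F^2)\to1$.

On $\varepsilon'<r<\frac14$ we have $|\nabla g|^2=(1+o(1))\varepsilon^2r^{-4}$, and elsewhere $\nabla g=0$. Thus $|\nabla g|^2/(4\pi\varepsilon)$ is an approximate identity, with radial decreasing majorants of bounded integral. Since $x_0$ is a Lebesgue point,
$$\lambda(\Phi)\le(1+o(1))\int|\nabla g|^2p\,dm\le(1+o(1))\,4\pi\varepsilon n.$$

*Lower bound on $\lambda_*$.* Take $w(t)=M'e^{-|t-f_0(x_0)|}$ and $\phi=-\log w\in\mathcal I_1$. By (10), $\int w(f)\,dm\to1$. The function $g$ above shows that $\lambda(\phi)\to0$.

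Choose $v\ge0$ vanishing on $S$, with $N_w(v)=1$ and $\mathcal E_w(v)\le\lambda(\phi)+\varepsilon^2$. The Poincaré inequality on $\mathbb T^3$ gives $v\to1$ in $H^1$. So for fixed small $\delta$, the trace of $v$ on the sphere $\{r=\delta\}$ tends to $1$ in $L^2$.

Let $A$ be the Lipschitz constant of $f_0$. On each ray from $x_0$, Cauchy–Schwarz gives
$$v(\delta)^2\le\int_\varepsilon^\delta\frac{dr}{w(f)r^2}\int_\varepsilon^\delta|\partial_rv|^2w(f)r^2\,dr,\qquad\int_\varepsilon^\delta\frac{dr}{w(f)r^2}\le\frac{e^{A\delta}}{M'\varepsilon}+O(1).$$
The $O(1)$ term comes from $\varepsilon<r<\varepsilon'$. Integrating over directions yields
$$\lambda_*\ge\lambda(\phi)\ge(1-o(1))\,4\pi\varepsilon M'e^{-A\delta}.$$

Hence $\limsup_{\varepsilon\to0}\lambda(\Phi)/(n\lambda_*)\le e^{A\delta}/M'$. Choose $\eta$, then $\delta$, then $\varepsilon$ small enough. □

**Proof of Theorem 3.6.** Fix a configuration and $\phi\in\mathcal I_1$, and let $\Phi=T_n$. Let $n_I$ be the number of values in $I$, and put $W(t)=K^{-1}\sum_{I\in\mathcal D,\,I\ni t}n_I$. One particle contributes between $0$ and $1$ to $W$, so
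$$\Phi_k(t)-\Phi_k(f_k)\le W(t)-W(f_k)+1.$$

Intervals of generation $j$ have length $\ell_j=L2^{-j}$, and $\frac12<\ell_K\le1$. On each interval of generation $K$, let $\bar\phi$ be the value of $\phi$ at its midpoint. Then $|\phi-\bar\phi|\le\frac12$.

Let $I_K$ be an interval of generation $K$ maximizing $W-\bar\phi$. Every particle in $I_K$ has $\Delta_k\le2$, so it remains to count these particles. Let $[0,L]=I_0\supset\dots\supset I_K$ be the ancestors of $I_K$, with densities $a_j=n_{I_j}/\ell_j$.

Suppose that $j\ge1$ and that $a_i\le a$ for all $i\ge j$. Let $a'$ be the density of the sibling of $I_j$. Starting from that sibling, always pass to the denser child. This gives a chain of densities at least $a'$, ending in an interval $I_K'$. If $a'\ge a$, the maximality of $I_K$ gives
$$\frac{(a'-a)\ell_j}{K}\le W(I_K')-W(I_K)\le\bar\phi(I_K')-\bar\phi(I_K)\le2\ell_j.$$
So in all cases $a'\le a+2K$, and $a_{j-1}=(a_j+a')/2\le a+K$.

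By induction, $n/L=a_0\le a_K+K^2$. Since $n\ge2LK^2$, we get $a_K\ge n/(2L)$ and $n_{I_K}\ge n/(4L)$. Lemma 3.4 and $4e^2<30$ complete the proof. □

### A.3 Proofs of Section 4

In the coordinates $(r,\theta)$, Lebesgue measure on each box is $\frac d2\,r^{d-1}dr\,\nu(d\theta)$ for a probability measure $\nu$. Also $|\partial_rg|^2\le\frac d4|\nabla g|^2$. Let $\rho$ be the law of $f$. It has an atom at $0$ and density $V'$ on $(0,2)$.

**Proof of Theorem 4.1, lower bound on $\lambda_*$.** Take $\phi=\log V\in\mathcal I_1$ and $w=e^{-\phi}$. Then $w(f)=\max\{r,r_0\}^{-d}\ge1$. The radial weight $p(r)=r^{d-1}w(f)$ increases on $[0,r_0]$, and equals $1/r\in[1,e^6]$ on $[r_0,1]$. Hence $\int_0^sp\le e^6p(s)$. Let $g$ vanish on $S$, and write $\mathcal E=\mathcal E_w(g)$.

On each ray in $X_1$ we have $g^2\le\int_{r_0}^1|\partial_rg|^2p\,dr$. Therefore
$$\int_{X_1}g^2w(f)\,dm\le Cd\,\mathcal E.$$

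Translation by $c_2$ exchanges the boxes, and $\int|g(x+c_2)-g(x)|^2dm\le\mathcal E/4$. Therefore
$$\int_{X_2}g^2\,dm\le Cd\,\mathcal E.$$

It remains to restore the weight on $X_2$. Let $q$ be a weight on $[0,1]$ with $\int_0^sq\le Aq(s)$. Cauchy–Schwarz and Fubini give
$$\int_0^1(g-g(1))^2q\,dr\le A\int_0^1|\partial_rg|^2q\,dr.$$
Taking $q=r^{d-1}$ and $A=1/d$ gives $g(1)^2\le2d\int g^2r^{d-1}dr+2\int|\partial_rg|^2p\,dr$. Taking $q=p$ then gives
$$\int_0^1g^2p\,dr\le Cd\int_0^1g^2r^{d-1}dr+C\int_0^1|\partial_rg|^2p\,dr.$$
Integrating over $\theta$ yields $\int_{X_2}g^2w(f)\,dm\le Cd^2\mathcal E$.

Thus $\lambda_*\ge1/(Cd^2)$. The claims about the rank swarm follow from Theorem 3.1 and Corollary 3.2. □

**Test functions for Parts 1–3.** A *window* is an interval $I\subset(0,2)$ of length $2/d$. Let $g_I=1$ on $X_2$. On $X_1$, let $g_I$ be $0$ for $f$ below $I$, $1$ for $f$ above $I$, and affine in $f$ on $I$. This function is Lipschitz and vanishes on $S$, and $|\nabla g_I|^2\le Cd^2\mathbf 1_I(f)$.

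The image of $g_I^2m$ under $f$ is $\gamma\rho$, where $\frac12\le\gamma\le1$, with $\gamma=\frac12$ below $I$ and $\gamma=1$ above $I$. Hence, for every weight $w$,

$$\frac{\mathcal E_w(g_I)}{N_w(g_I)}\le Cd^2\,\frac{\int_Iw\,d\rho}{\int w\,d\rho}. \tag{11}$$

In particular, products of these functions show that $\lambda(\Phi)\le Cnd^2$ for every $\Phi$.

**Proof of Part 1.** Let $\log V$ have slope $d$ on $[0,1]$ and $3d$ on $[1,2]$. Let $I$ be centered at $1$. For a section $G=\Phi_k$ and $0<\delta\le\frac12$, put
$$D_+=G(t+\delta)-G(t),\qquad D_-=G(t)-G(t-\delta).$$
Suppose that

$$D_+\le\tfrac53\max\{D_-,0\}\qquad\text{for all }t\in I. \tag{12}$$

Then at each $t\in I$, either $D_-\ge\frac32d\delta$ or $D_+\le\frac52d\delta$. For almost every $t\in I$ we also have
$$V'(t-\delta)\ge e^{-d\delta}V'(t)/C,\qquad V'(t+\delta)\ge e^{3d\delta}V'(t)/C.$$
So $e^{-G}V'$ is larger by a factor $e^{d\delta/2}/C$ at one of $t\pm\delta$ than at $t$. Integrating gives
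$$\int_Ie^{-G}d\rho\le Ce^{-d\delta/2}\int e^{-G}d\rho.$$

If (12) holds for all sections, then (11) and $F=\prod_kg_I(x_k)$ give $\lambda(\Phi)\le Cnd^2e^{-d\delta/2}$. Swap moves do not change this bound, because $F$ is symmetric. Concave sections satisfy (12) with $\delta=\frac12$. This includes Softmin with $n=1$.

Now consider Softmin with $n\ge2$. Define $t_0$ by $e^{-\beta t_0}=\sum_{j\ne k}e^{-\beta f_j}$. Let $s\in[0,\log n]$ be the entropy of the probabilities $e^{-\beta(f_j-t_0)}$, $j\ne k$. Direct substitution gives
$$G(t)=\text{const}+\frac{n}{\sigma\beta}\,\Gamma\big(\beta(t-t_0)\big),\qquad\Gamma(y)=\frac{y-s}{1+e^y}.$$
Since (12) is invariant under positive multiples of $G$, it suffices to check it for $\Gamma$, at every $y$, with step $b=\beta\delta$. With $\omega=1/(1+e^y)$,
$$\Gamma'=\omega\,[1-(y-s)(1-\omega)],\qquad\Gamma''=(2\omega-1)\Gamma'-\omega<|\Gamma'|.$$
So $\Gamma'$ changes sign only from positive to negative, and $\Gamma'\le0$ for $y\ge s+2$.

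If $\Gamma'(y)\le0$, then $D_+\le0$ and (12) holds. Otherwise $y<s+2$ and $\Gamma'>0$ on $(-\infty,y]$. Two ranges of $b$ then work.

- If $b\le\frac12$, use $(\log\Gamma')'\le1$ wherever $\Gamma'>0$. This gives $\Gamma'(v+b)\le e^b\Gamma'(v)$ for $v\le y$. Hence $D_+\le e^{1/2}D_-\le\frac53D_-$.
- If $b\ge7(s+2)$, use $-s\le\Gamma(v)-\min\{v,0\}\le1$ for all $v$. This gives $D_+\le b+(s+2)$ and $D_-\ge b-2(s+2)$. Hence $D_+\le\frac85D_-$.

Take $\delta=\frac12$ if $\beta\ge14(2+\log n)$, and $\delta=1/(28(2+\log n))$ otherwise. In both cases (12) holds, and the stated bound follows. □

**Proof of Part 2.** Put $K=2+\lfloor\log_2n\rfloor$. We may assume $d\ge4K$, since otherwise $\lambda\le Cnd^2$ suffices. Split $[0,2]$ into $K$ equal blocks, and let $b_j(t)$ be the distance from $t$ to the complement of block $j$ in $\mathbb R$. For $\xi\in\{0,1\}^K$, define a profile by

$$\log V_\xi(t)=2d(t-2)-d\sum_j\xi_jb_j(t). \tag{13}$$

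Let $I_j$ be the window centered in block $j$, and let $I_0$ be the window centered at $2/K$. Given $\phi$, let $\mu_\xi$ be the probability measure proportional to $e^{-\phi}dV_\xi$. Say that $\phi$ *serves* $\xi$ if $\mu_\xi(I_j)\ge\varepsilon$ for all $0\le j\le K$.

Suppose that $\phi$ serves both $\xi$ and $\xi'$, with $\xi_j=1$ and $\xi'_j=0$. The ratio $V_\xi'/V_{\xi'}'$ is at most $3e^{1-d/K}$ on $I_j$, and at least $1/(3e)$ on $I_0$. Therefore
$$\varepsilon\le\frac{\mu_\xi(I_j)}{\mu_\xi(I_0)}\le9e^{2-d/K}\,\frac{\mu_{\xi'}(I_j)}{\mu_{\xi'}(I_0)}\le\frac{9e^{2-d/K}}{\varepsilon}.$$
This is impossible for $\varepsilon=9e^{-d/(2K)}$.

So each $\phi_k$ serves at most one $\xi$. Since $2^K>n$, some $\xi$ is served by none. On that instance, each particle $k$ has a window $I^{(k)}$ of mass below $\varepsilon$. Apply (11) to $F=\prod_kg_{I^{(k)}}(x_k)$. □

**Proof of Part 3.** We may assume $d\ge4n$. Let $V_0(t)=e^{2d(t-2)}$ and $\rho_0=dV_0$, including the atom at $0$. Put $Z=\int e^{-\Phi}d\rho_0^{\otimes n}$.

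The interval $(0,2)$ contains $2n$ disjoint open intervals of length $1/n$, and at most $n$ of them are occupied at once. So one of them, say $(a,b)$, is empty with probability at least $\frac12$ under $Z^{-1}e^{-\Phi}\rho_0^{\otimes n}$. Define
$$\tilde V(t)=\begin{cases}2V_0(t),&t\le a,\\ \max\{2V_0(a)e^{d(t-a)},\ \tfrac23V_0(b)e^{-3d(b-t)}\},&a\le t\le b,\\ V_0(t)-\tfrac13V_0(b),&t\ge b.\end{cases}$$
This function is continuous because $d(b-a)\ge\log3$. Its logarithmic derivative lies in $[d,3d]$. Hence $V=\tilde V/\tilde V(2)$ is a profile. The normalization cancels in Rayleigh quotients, so we compute with $\tilde\rho=d\tilde V$.

We have $\tilde\rho=2\rho_0$ on $[0,a]$ and $\tilde\rho=\rho_0$ on $[b,2]$. On $(a,b)$,
$$\tilde\rho\le\max\{e^{-d(t-a)},e^{-d(b-t)}\}\,\rho_0.$$
Let $I$ be the window centered in $(a,b)$. Then $\gamma\tilde\rho\le\rho_0$, with equality outside $(a,b)$. Moreover $\tilde\rho\le e^{1-d/(2n)}\rho_0$ on $I$.

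For $F=\prod_kg_I(x_k)$, the denominator of the Rayleigh quotient is therefore at least $Z/2$. The numerator is at most $Cnd^2e^{-d/(2n)}Z$. □

**Proof of Proposition 4.2.** Define $f$ by the formula in (6), using the profile $V_0(t)=e^{2d(t-2)}$ on $X_1$. On $X_2$ use the profile (13) with $K=2$ and $\xi=(1,1)$. Let $S=\{f=0\}$, which consists of the cores of both boxes.

Take $\phi(t)=3dt$. On every ray, the weight $p=r^{d-1}e^{-3df}$ is nonincreasing on $[r_0,1]$, because $df/dr\ge1/(3r)$. If $g(r_0)=0$, Cauchy–Schwarz and Fubini give
$$\int_{r_0}^1g^2p\,dr\le\int_{r_0}^1|\partial_rg|^2p\,dr.$$
Hence $\lambda_*\ge4/d$.

The density of $f$ on $(0,2)$ is $(V_0'+V_\xi')/2$, which is within a constant factor of $V_0'$. So we may replace the multicanonical weight by $w=1/V_0'$, changing the rate by a constant factor.

Let $g$ be supported in $X_2$. Let it rise from $0$ to $1$ as $f$ crosses the window centered at $\frac12$, and return to $0$ across the window centered at $\frac32$. On these two windows $wV_\xi'\le Ce^{-d/2}$, so $\mathcal E_w(g)\le Cd\,e^{-d/2}$. On the window centered at $1$ we have $g=1$ and $wV_\xi'\ge1/C$, so $N_w(g)\ge1/(Cd)$. The rate is therefore at most $Cd^2e^{-d/2}$. □
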